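# The Price of Sketching in Online Newton-Raphson

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online root-finding, a decision-maker follows the roots of a time-varying system in $n$ unknowns and pays the norm of the residual. Sketched Newton-Raphson methods save work by reading only $\tau$ rows of the Jacobian per round. Their existing regret bound is linear in the variation of the roots, but its constant is unbounded on ill-conditioned systems. We show that the dependence on conditioning can be removed, and we determine what sketching does cost. For nonsingular affine systems with known drift bounds, the minimax regret per unit of variation is $\Theta(n/\tau+\sqrt{n-\tau})$ for every $1\le\tau\le n$. Thus $\sqrt n$ rows are as good as $n/2$ rows, and both lose a factor of order $\sqrt n$ to Newton's method. For nonlinear systems under a tangential cone condition, we attain the rate $n/\tau+\sqrt n$ with an update costing $\mathcal O(n^2\tau)$ operations. A second method needs no information on the drift. It attains this rate at every horizon, up to the square root of the logarithm of the problem size, and it also handles time-varying convex inequality constraints.

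## 1 Introduction

Tracking a target or operating a power grid requires solving a system of equations that changes between solves. Online root-finding, as formulated by Lupien, Pun, Diouane, Shames and Lesage-Landry [1], models this task as a repeated game. The decision-maker commits to $x_t\in\mathbb R^n$, a map $F_t:\mathbb R^n\to\mathbb R^m$ with a root $x_t^*$ is selected, and performance is measured by the regret
$$\mathrm R_0(T)=\sum_{t=1}^T\|F_t(x_t)\|.$$
The aim is a bound proportional to the path length $V_T$ of the roots. On nonsingular affine systems with Lipschitz constant $L$, Newton's method has regret at most $LV_T$, whatever the conditioning.

The online sketched Newton-Raphson method (`OSNR`) of [1] uses only $\tau$ rows of the Jacobian. Its regret bound is of order $L(V_T+1)/\mu$, where $\mu$ is a strong quasar-convexity modulus. For affine maps, $\mu$ is at most the least eigenvalue of the expected projector onto the sampled rows. Hence $\mu\le\tau/n$, and $\mu$ can be arbitrarily small when $\tau<n$. This leaves a basic question open: how much of Newton's guarantee can be kept with $\tau$ rows?

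We answer it with three results, stated here for $L=1$.

- A variable-metric sketched step has expected regret $\mathcal O\big((n/\tau+\sqrt n)\sum_t\delta_t\big)$, where the $\delta_t$ are known bounds on the motion of the root (Theorem 1). The Jacobians may be singular and may change arbitrarily. For $\tau\le\sqrt n$, the constant has the order that the bound of [1] reaches only on the best-conditioned systems.
- Without any information on the drift, expected regret $\mathcal O\big((n/\tau+\sqrt n)\sqrt{\log(m+n)}\,V_T\big)$ is attainable at every horizon (Theorem 2). This extends to convex inequalities, which [1] lists as future work.
- Every algorithm, however it selects its rows, pays $\Omega(n/\tau+\sqrt{n-\tau})$ per unit of variation (Theorem 3). For nonsingular affine systems with known drift bounds, this is tight at every sketch size (Corollary 2).

*Related work.* The sketched step is due to Yuan, Lazaric and Gower [2]. Bounds linear in $V_T$ are known for the online Newton's method under local nondegeneracy [3], and for gradient descent on smooth convex losses whose gradients vanish at the minimizers [4].

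Two other lines of work give guarantees that are free of conditioning. For a fixed target and one separating hyperplane per round, the optimal regret is $\Theta(\sqrt n)$ [5–8]. For a moving target, convex body chasing has competitive ratio $\mathcal O(\min\{n,\sqrt{n\log T}\})$ [9, 10], and order $n$ is unavoidable over long horizons [11]. On a square affine system, chasing the solution set of the $\tau$ most violated equations gives regret $\mathcal O(\sqrt{n/\tau}\,\min\{n,\sqrt{n\log T}\}\,V_T)$. That bound decays like $1/\sqrt\tau$, whereas we show that the true decay is $1/\tau$ up to $\tau=\sqrt n$.

Several of our ingredients are classical. The first update is a Kalman or recursive least-squares step with covariance inflation [12, 13], damped by the residual norm as in [14]. Rows are drawn in proportion to their squared residuals as in [15]. Cai et al. [5] used a trace potential to obtain horizon-free regret. The second method adapts the functional Steiner point [9, 10], with a trimming step in the spirit of robust mean estimation [16]. The coordinate-by-coordinate pattern of Section 5.2 goes back to Friedman and Linial [17]. The main new step, carried out in Lemma 1 and again in Theorem 2, is to pay for the fluctuation of the sketch with the information in all $\tau$ rows.

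Section 2 sets up the problem and Section 3 analyzes a single step. Section 4 presents the algorithms and their regret. Section 5 gives the worst-case examples, and Section 6 concludes.

## 2 Background

### 2.1 Definitions

Let $1\le\tau\le n$. We write $J_t$ for the Jacobian of $F_t$ and $\nabla F_{t,i}^\top$ for its rows. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $[s]_+=\max\{s,0\}$. Round $t$ proceeds as follows.

1. The decision-maker plays $x_t$.
2. The environment, knowing the past and $x_t$, selects $F_t$ and a root $x_t^*$.
3. The decision-maker observes $F_t(x_t)$ and reads at most $\tau$ rows of $J_t(x_t)$.

The rows may be chosen randomly, sequentially, and in light of the residual. `OSNR` is one such algorithm. Products such as $J_t^\top F_t$, which involve every row, are not available.

Given an initial point $x_0$, put $x_0^*=x_0$ and
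$$e_t=x_t-x_t^*,\qquad \rho_t=\|F_t(x_t)\|,\qquad \nu_t=\|x_t^*-x_{t-1}^*\|,\qquad V_T=\sum_{t=1}^T\nu_t .$$
Thus $V_T$ includes the initial error. Roots need not be unique.

Given announced positive numbers $\delta_1,\dots,\delta_T$, consider the environments with $F_t(x)=J_t(x-x_t^*)$, where $J_t\in\mathbb R^{n\times n}$ is nonsingular, $\|J_t\|\le L$ and $\nu_t\le\delta_t$. The *price of sketching* is
$$\mathrm P(n,\tau)=\sup_{T,\delta}\ \inf_{\text{algorithm}}\ \sup_{\text{environment}}\ \frac{\mathbb E[\mathrm R_0(T)]}{L\sum_t\delta_t}.$$

### 2.2 Assumptions

The following conditions are needed only at the played points $x=x_t$.

**Assumption 1.** For a known $L>0$, $\|J_t(x)\|\le L$.

**Assumption 2.** For a known $\eta\in[0,1)$,
$$\|F_t(x)-J_t(x)(x-x_t^*)\|\le\eta\|F_t(x)\|.$$

This is the tangential cone condition [18] at the root. It limits nonlinearity and places no restriction on singular values. Every consistent affine system satisfies it with $\eta=0$. It replaces the quasar-convexity assumption of [1], and we do not claim that it follows from that assumption. Our second algorithm needs only a one-sided version.

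**Assumption 3.** For a known $\eta\in[0,1)$,
$$\sum_{i=1}^m\Big[F_{t,i}(x)\big(F_{t,i}(x)-\nabla F_{t,i}(x)^\top(x-x_t^*)\big)\Big]_+\le\eta\|F_t(x)\|^2 .$$

Assumption 2 implies Assumption 3 by the Cauchy–Schwarz inequality.

In all algorithms and proofs we divide $F_t$ by $L$ and so take $L=1$. For the upper bounds we also fix the environment's own randomness, which makes all expectations finite sums.

## 3 The Variable-Metric Sketched Newton-Raphson Step

Fix a round and drop the index $t$. Suppose $\rho>0$. Draw an index $i$ with probability $F_i(x)^2/\rho^2$ and set
$$a=\frac{\rho}{F_i(x)}\nabla F_i(x).\tag{1}$$
Summing over $i$ shows that Assumptions 1, 2 and 3 give, respectively,
$$\mathbb E[aa^\top]\preceq I,\qquad \mathbb E(\rho-a^\top e)^2\le\eta^2\rho^2,\qquad \mathbb E[\rho-a^\top e]_+\le\eta\rho.\tag{2}$$

Take independent copies $a_1,\dots,a_\tau$. Let $A$ have rows $a_j^\top/\sqrt\tau$, and let $r=\rho\mathbf 1/\sqrt\tau\in\mathbb R^\tau$. These are the sketched Jacobian and the sketched residual. Given $B\succ0$, the step is
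$$C=ABA^\top+\rho I,\qquad x^+=x-BA^\top C^{-1}r,\qquad B^+=B-BA^\top C^{-1}AB.\tag{3}$$
It costs $\mathcal O(n^2\tau)$ operations. Holding $B=I$ and dropping the term $\rho I$ gives the step of [1, 2].

For $B\succeq0$, define
$$Q(e,B)=\sup_{z}\{2z^\top e-z^\top Bz\}.$$
This function is nonnegative and jointly subadditive, and it equals $e^\top B^{-1}e$ when $B\succ0$. Our potential is
$$\Phi(e,B)=Q(e,B)+\omega\operatorname{tr}B,\qquad\text{where}\quad \gamma=1-\eta^2,\quad \omega=\frac8\gamma\Big(1+\frac n{\tau^2}\Big).$$

**Lemma 1.** *Under Assumptions 1 and 2, the step (3) satisfies*
$$\mathbb E\,\Phi(x^+-x^*,B^+)\le\Phi(x-x^*,B)-\frac\gamma4\rho .$$

*Proof.* The quadratic $d\mapsto d^\top B^{-1}d+\|Ad-r\|^2/\rho$ has matrix $B^{-1}+A^\top A/\rho=(B^+)^{-1}$, minimizer $x-x^+$, and minimum $r^\top C^{-1}r$. Evaluating it at $d=e$ gives
$$Q(x^+-x^*,B^+)=Q(e,B)+\|Ae-r\|^2/\rho-r^\top C^{-1}r.\tag{4}$$
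By (2), the middle term has expectation at most $\eta^2\rho$.

We truncate long rows, in the analysis only. Put $\kappa=2/\gamma\ge2$ and let $\chi_j$ be the indicator of $\|a_j\|^2\le\kappa n$. Since $\mathbb E\|a_j\|^2\le n$, we have $\mathbb E\chi_j\ge1-\gamma/2$. Define
$$y=\frac{(\chi_1,\dots,\chi_\tau)^\top}{\sqrt\tau},\qquad \hat g=A^\top y=\frac1\tau\sum_j\chi_ja_j,\qquad \hat G=\frac1\tau\sum_j\chi_ja_ja_j^\top .$$
Let $g=\mathbb E\hat g$ and $G=\mathbb E\hat G$, so that $gg^\top\preceq G\preceq I$. Set
$$\beta=g^\top Bg+\frac{\operatorname{tr}(BG)}\tau .$$
Independence of the rows gives
$$\mathbb E[\hat g^\top B\hat g]\le\beta,\qquad \mathbb E[\hat G^2]\preceq\frac{\kappa n}\tau G+G^2\preceq\Big(\frac{\kappa n}\tau+1\Big)G.\tag{5}$$
Since $r^\top C^{-1}r\ge2y^\top r-y^\top Cy=\frac\rho\tau\sum_j\chi_j-\hat g^\top B\hat g$, we obtain
$$\mathbb E[r^\top C^{-1}r]\ge(1-\gamma/2)\rho-\beta.\tag{6}$$

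It remains to pay for $\beta$ with the decrease of the trace. For any $Y\in\mathbb R^{\tau\times n}$, expanding $\|\omega^{1/2}C^{-1/2}AB-\omega^{-1/2}C^{1/2}Y\|_{\mathrm F}^2\ge0$ yields
$$\omega\operatorname{tr}(B-B^+)\ge2\operatorname{tr}(Y^\top AB)-\frac1\omega\Big(\|B^{1/2}A^\top Y\|_{\mathrm F}^2+\rho\|Y\|_{\mathrm F}^2\Big).\tag{7}$$
Choose
$$Y=yg^\top+\frac1\tau\operatorname{diag}(\chi_1,\dots,\chi_\tau)A,\qquad\text{so that}\qquad A^\top Y=\hat gg^\top+\frac{\hat G}\tau .$$
Then $\mathbb E\operatorname{tr}(Y^\top AB)=\beta$ and $\mathbb E\|Y\|_{\mathrm F}^2\le2(1+n/\tau^2)$. Using (5), $\|g\|\le1$ and $\operatorname{tr}(BG)\le\tau\beta$, we also have
$$\mathbb E\|B^{1/2}A^\top Y\|_{\mathrm F}^2\le2\beta+2\beta\Big(\frac{\kappa n}{\tau^2}+\frac1\tau\Big)\le2\kappa\beta\Big(1+\frac n{\tau^2}\Big).$$
Substituting in (7),
$$\omega\,\mathbb E\operatorname{tr}(B-B^+)\ge2\beta-\frac\gamma4(\kappa\beta+\rho)=\frac32\beta-\frac\gamma4\rho.\tag{8}$$
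By (4), (6) and (8), the expected change of $\Phi$ is at most
$$\eta^2\rho-\Big(1-\frac\gamma2\Big)\rho-\frac\beta2+\frac\gamma4\rho\le-\frac\gamma4\rho.\qquad\square$$

The two parts of $Y$ explain the two terms of the rate. The rank-one part pays for the mean of the sketch and leads to $\sqrt n$. The other part uses all the sampled rows to pay for its variance and leads to $n/\tau$.

## 4 Algorithms

### 4.1 Online Root-finding with Drift Estimates

Our first algorithm enlarges $B$ by an estimate of the drift and then takes the step (3).

**Algorithm 1** (variable-metric `OSNR`). Set $x_1=x_0$, $B_0=0$ and $\Lambda=\sqrt{\omega n}$. For $t=1,2,\dots$:

1. Play $x_t$, observe $F_t(x_t)$, and receive an estimate $\delta_t>0$.
2. Set $B=B_{t-1}+(\delta_t/\Lambda)I$.
3. If $\rho_t=0$, set $(x_{t+1},B_t)=(x_t,B)$. Otherwise draw $\tau$ rows by (1) and set $(x_{t+1},B_t)=(x^+,B^+)$ by (3).

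**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $T$,*
$$\mathbb E[\mathrm R_0(T)]\le\frac{12L}{(1-\eta^2)^{3/2}}\Big(\frac n\tau+\sqrt n\Big)\,\mathbb E\sum_{t=1}^T\Big(\delta_t+\frac{\nu_t^2}{\delta_t}\Big).$$
*If $\nu_t\le\delta_t$ for all $t$, the last sum is at most $2\sum_t\delta_t$.*

*Proof.* Let $\Phi_t=\Phi(x_{t+1}-x_t^*,B_t)$, so that $\Phi_0=0$ and $\Phi_t\ge0$. For the matrix $B$ of line 2, subadditivity gives
$$\Phi(e_t,B)\le\Phi_{t-1}+\Phi\Big(x_{t-1}^*-x_t^*,\frac{\delta_t}\Lambda I\Big)=\Phi_{t-1}+\Lambda\Big(\frac{\nu_t^2}{\delta_t}+\delta_t\Big).$$
By Lemma 1, $\mathbb E\Phi_t\le\mathbb E\Phi(e_t,B)-\frac\gamma4\mathbb E\rho_t$. We sum over $t$ and use $4\Lambda/\gamma\le12\gamma^{-3/2}(n/\tau+\sqrt n)$. $\square$

The estimates need not be upper bounds: an error by a constant factor in either direction costs only a constant factor. If the root is fixed and the $\delta_t$ are summable, then the expected residuals are summable, however the Jacobians vary.

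When nearly all rows of an affine system are read, few directions remain unknown and the term $\sqrt n$ can be reduced.

**Proposition 1.** *For nonsingular affine systems with $\|J_t\|\le L$ and $\nu_t\le\delta_t$, there is a deterministic algorithm with*
$$\mathrm R_0(T)\le L\sqrt{n/\tau}\,\sqrt{n-\tau+1}\,\sum_t\delta_t .$$

*Proof.* Read the $\tau$ rows with the largest absolute residuals. Let $P$ be the orthogonal projector onto their span and let $\Pi=I-P$. The vector $d_t=Pe_t$ is the minimum-norm solution of the sketched Newton system, so it is computable. These rows carry at least a fraction $\tau/n$ of $\rho_t^2$, hence $\|d_t\|\ge\sqrt{\tau/n}\,\rho_t$.

Put $k=n-\tau+1$ and $g=d_t/\|d_t\|$, with $g=0$ if $d_t=0$. Starting from $x_1=x_0$ and $B_0=0$, set
$$B=B_{t-1}+\frac{\delta_t}{\sqrt k}I,\qquad x_{t+1}=x_t-d_t-\Pi Bg,\qquad B_t=\Pi B\Pi .$$
Then $x_{t+1}-x_t^*=\Pi(e_t-Bg)$. Restricting the supremum defining $Q(e_t,B)$ to vectors $\Pi z+g$ gives
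$$Q(x_{t+1}-x_t^*,B_t)\le Q(e_t,B)-2\|d_t\|+g^\top Bg .$$
Subadditivity gives $Q(e_t,B)\le Q(x_t-x_{t-1}^*,B_{t-1})+\sqrt k\,\delta_t$. Since $\Pi+gg^\top$ is a projector of rank at most $k$,
$$g^\top Bg+\operatorname{tr}B_t\le\operatorname{tr}B_{t-1}+\sqrt k\,\delta_t .$$
The nonnegative potential $Q+\operatorname{tr}B$ therefore starts at zero and changes by at most $2\sqrt k\,\delta_t-2\|d_t\|$ in round $t$. Hence $\sum_t\|d_t\|\le\sqrt k\sum_t\delta_t$. $\square$

### 4.2 Online Root-finding with Unknown Drift

To dispense with the estimates, we replace the matrix $B$ by a convex function. Set
$$\varepsilon=\frac{1-\eta}5,\qquad \lambda=1+\frac{\sqrt{n/\varepsilon}}\tau,\qquad \ell=\sqrt{2\ln\frac{4(n+1)(m+1)}\varepsilon},$$
$$\sigma=\frac{\lambda(\ell+2)}\varepsilon,\qquad K=\sigma\big(\sqrt{2n/\varepsilon}+2\big).$$
Let $\mathcal B$ be the open ball of radius $K$ about the origin. Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$ multiplied by the indicator of $\mathcal B$. Integrals without limits are over $\mathcal B$, and $\partial_h=h^\top\nabla$.

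For a bounded convex function $q$ on $\mathcal B$, a vector $h$ and a scalar $b$, define
$$(\mathsf T_{h,b}q)(z)=\inf\{q(z-sh)+sb:\ s\in[0,1],\ z-sh\in\mathcal B\}.$$
This function is bounded, convex, and at most $q$. The conjugate $q^*(u)=\sup_{z\in\mathcal B}\{z^\top u-q(z)\}$ is $K$-Lipschitz. Writing $z=(z-sh)+sh$ shows that
$$(\mathsf T_{h,b}q)^*(u)\le q^*(u)+[h^\top u-b]_+.\tag{9}$$

For a finite set $H\subset\mathbb R^n$, let $\mathcal F(H)$ consist of the Lipschitz functions $f$ supported in the closed ball of radius $K-\sigma$ such that
$$0\le f\le\varphi,\qquad \int f\ge1-\varepsilon,\qquad |\partial_hf|\le\varepsilon\varphi\ \text{ a.e., for all }h\in H.$$
Let $\mathcal C_q(H)$ be the closure of the set of averages $\int f\nabla q\big/\int f$ with $f\in\mathcal F(H)$. We call $x$ a *center* of $q$ if $x\in\mathcal C_q(H)$ for every set $H$ of at most $m+1$ vectors of norm at most $\lambda$.

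**Lemma 2.** *Every bounded convex function on $\mathcal B$ has a center.*

*Proof.* Each $\mathcal C_q(H)$ is convex, being the closure of a linear-fractional image of a convex set. It is compact because $q$ is Lipschitz on the ball of radius $K-\sigma$. By Helly's theorem, it suffices to show that any $n+1$ of these sets intersect. For this, it is enough to show that $\mathcal F(H)\ne\emptyset$ whenever $H$ has at most $(n+1)(m+1)$ vectors of norm at most $\lambda$.

For such an $H$, let
$$E=\{z:\ \|z\|\le\sigma\sqrt{2n/\varepsilon},\ \ |h^\top z|\le\sigma\lambda\ell\ \text{ for all }h\in H\}.$$
Markov's inequality and the Gaussian tail bound give $\int_E\varphi\ge1-\varepsilon/2-2|H|\exp(-\ell^2/2)\ge1-\varepsilon$. Take $f(z)=\varphi(z)[1-\operatorname{dist}(z,E)/\sigma]_+$. On its support, $\|z\|\le K-\sigma$ and $|h^\top z|\le\sigma\lambda(\ell+1)$. Therefore
$$|\partial_hf|\le\varphi\Big(\frac{\lambda(\ell+1)}\sigma+\frac\lambda\sigma\Big)=\varepsilon\varphi.\qquad\square$$

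The next lemma says that a violated equation lowers $q$, and that the averaged slope in the directions of $H$ changes little unless $q$ is lowered substantially.

**Lemma 3.** *Let $f\in\mathcal F(H)$, $h\in H$ and $b\in\mathbb R$. Let $q'\le q$ be bounded convex functions on $\mathcal B$. Then*
$$\int f\,(\partial_hq-b)\le(1+\varepsilon)\int\varphi\,(q-\mathsf T_{h,b}q),\tag{10}$$
$$\int f\,(\partial_hq-\partial_hq')\le\varepsilon\int\varphi\,(q-q').\tag{11}$$

*Proof.* By convexity, $s\mapsto\partial_hq(z-sh)-b$ is nonincreasing. Hence, for almost every $z\in\mathcal B$,
$$(q-\mathsf T_{h,b}q)(z)=\int_0^1[\partial_hq(z-sh)-b]_+\,\mathbf 1\{z-sh\in\mathcal B\}\,ds .$$
Integrating against $\varphi$ and translating gives
$$\int\varphi\,(q-\mathsf T_{h,b}q)=\int[\partial_hq-b]_+\,\psi,\qquad\text{where}\quad \psi(z)=\int_0^1\varphi(z+sh)\,ds .$$
The derivative bound on $f$ implies $f(z)\le f(z+sh)+\varepsilon\psi(z)$ for almost every $z$ and all $s\in[0,1]$. Averaging over $s$ and using $f\le\varphi$ gives $f\le(1+\varepsilon)\psi$, which proves (10).

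Integration by parts turns the left side of (11) into $-\int(q-q')\partial_hf$. The bound follows from $q-q'\ge0$. $\square$

**Algorithm 2** (unknown drift). Set $q_0(z)=z^\top x_0$. For $t=1,2,\dots$:

1. Play the center $x_t$ of $q_{t-1}$ of least norm, and observe $F_t(x_t)$.
2. If $\rho_t=0$, set $q_t=q_{t-1}$. Otherwise draw $a_{t,1},\dots,a_{t,\tau}$ independently by (1), and obtain $q_t$ from $q_{t-1}$ by applying $\mathsf T_{h_j,b_j}$ for $j=1,\dots,\tau$ in turn, where
$$h_j=a_{t,j}/\tau,\qquad b_j=(a_{t,j}^\top x_t-\rho_t)/\tau .$$

**Theorem 2.** *Under Assumptions 1 and 3, Algorithm 2 satisfies, for every $T$,*
$$\mathbb E[\mathrm R_0(T)]\le\frac{LK}\varepsilon\,\mathbb E[V_T]\le c_\eta L\Big(\frac n\tau+\sqrt n\Big)\sqrt{\ln(m+n)}\;\mathbb E[V_T],$$
*where $c_\eta$ depends only on $\eta$.*

*Proof.* Let $\Gamma_t=\int\varphi\,(q_{t-1}-q_t)\ge0$. We first show that, conditionally on everything preceding the sampling in round $t$,
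$$\mathbb E\Gamma_t\ge(1-4\varepsilon)\rho_t.\tag{12}$$
We may assume $\rho_t>0$. For a draw $a$ from (1), let $\chi$ be the indicator of $\|a\|^2\le n/\varepsilon$. Put $p=\mathbb E\chi$ and $g=\mathbb E[\chi a]$. By (2), $p\ge1-\varepsilon$ and $\|g\|\le1$.

Let $H$ consist of $g$ and the possible values of $a/\tau$ with $\chi=1$. It has at most $m+1$ elements, each of norm at most $\lambda$. Fix $f\in\mathcal F(H)$, and let $q_{t-1}=q^{(0)}\ge\dots\ge q^{(\tau)}=q_t$ be the successive functions of the round.

Row $j$ is independent of $q^{(j-1)}$. We apply (10) when its indicator is one, and use $q^{(j)}\le q^{(j-1)}$ otherwise. This gives
$$(1+\varepsilon)\,\mathbb E\int\varphi\,(q^{(j-1)}-q^{(j)})\ge\frac1\tau\,\mathbb E\int f\,\big(\partial_gq^{(j-1)}-g^\top x_t+p\rho_t\big).$$
By (11), $\int f\,\partial_gq^{(j-1)}\ge\int f\,\partial_gq_{t-1}-\varepsilon\Gamma_t$. Summing over $j$ yields
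$$(1+2\varepsilon)\,\mathbb E\Gamma_t\ge g^\top\!\int f\,(\nabla q_{t-1}-x_t)+(1-\varepsilon)^2\rho_t .$$
Since $x_t\in\mathcal C_{q_{t-1}}(H)$, we can choose $f$ to make the first term on the right arbitrarily close to zero. As $(1-\varepsilon)^2/(1+2\varepsilon)\ge1-4\varepsilon$, this proves (12).

We next bound the total decrease. We have $q_T(z)\ge z^\top x_T^*-q_T^*(x_T^*)$ and $q_T^*\ge-q_T(0)\ge0$. Because $\varphi$ is even and has mass at most one,
$$\sum_{t=1}^T\Gamma_t=-\int\varphi\,q_T\le q_T^*(x_T^*).$$
Starting from $q_0^*(x_0^*)=0$, the $K$-Lipschitz property and (9) give
$$q_T^*(x_T^*)\le KV_T+\sum_{t:\rho_t>0}\frac1\tau\sum_{j=1}^\tau[\rho_t-a_{t,j}^\top e_t]_+ .$$
Taking expectations and using (2) and (12), we obtain $(1-4\varepsilon-\eta)\,\mathbb E\sum_t\rho_t\le K\,\mathbb E[V_T]$. Finally, $1-4\varepsilon-\eta=\varepsilon$. $\square$

Algorithm 2 uses neither $T$ nor any bound on the roots. It shows that an $\mathcal O(V_T)$ guarantee of the kind proved in [1] is attainable with no modulus $\mu$. We make no claim that it is computationally efficient.

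### 4.3 Time-varying Inequality Constraints

Consider constraints $c_t(x)\le0$, where $c_t:\mathbb R^n\to\mathbb R^m$ has convex differentiable components. The decision-maker observes $c_t(x_t)$ and reads $\tau$ constraint gradients. Define $\mathrm{Vio}(T)=\sum_t\|[c_t(x_t)]_+\|$.

**Corollary 1.** *Suppose each $c_t$ is $L$-Lipschitz and is selected together with a feasible point $x_t^*$. Algorithm 2, applied to $F_t=[c_t]_+$, satisfies*
$$\mathbb E[\mathrm{Vio}(T)]=\mathcal O\Big(L\Big(\frac n\tau+\sqrt n\Big)\sqrt{\ln(m+n)}\;\mathbb E[V_T]\Big).$$

*Proof.* Only violated constraints are sampled. For these, convexity gives $c_{t,i}(x_t)-\nabla c_{t,i}(x_t)^\top e_t\le c_{t,i}(x_t^*)\le0$. Thus the first and third bounds in (2) hold, with $\eta=0$. The proof of Theorem 2 uses no other property of $F_t$. $\square$

No Slater point is needed. Linear equalities, including those with a time-varying matrix, are covered as pairs of inequalities.

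## 5 Worst-Case Examples

We now show that both terms of the rate are necessary.

**Theorem 3.** *Let $1\le\tau\le n$ and $T=n$. Announce $\delta_1=1+1/n$ and $\delta_t=1/n$ for $t\ge2$, so that $\sum_t\delta_t=2$. For every randomized algorithm there is an environment of nonsingular affine systems, with $\|J_t\|\le L$ and $\nu_t\le\delta_t$, on which*
$$\mathbb E[\mathrm R_0(T)]\ge\frac L{200}\Big(\frac n\tau+\sqrt{n-\tau}\Big).$$

We take $x_0=0$ and use one example for each term.

### 5.1 Orthogonal Jacobians

**Lemma 4.** *If $n\ge64\tau$, expected regret at least $3n/(512\tau)$ can be forced.*

*Proof.* Let $x_t^*=v$ for all $t\ge1$, with $v$ uniform on the unit sphere. Given $x_t$, draw $J_t$ uniformly among the orthogonal matrices with $J_te_t=\|e_t\|\mathbf 1/\sqrt n$. All residual entries are equal and the rows are exchangeable. We may therefore assume that the algorithm reads rows $1,\dots,\tau$.

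List the decisions and the rows read, in chronological order, as $u_1,u_2,\dots$. Let $P_k$ be the projector onto $U_k=\operatorname{span}(u_1,\dots,u_k)$. Let $\mathcal H_k$ be generated by the algorithm's random seed and the pairs $(u_j,u_j^\top v)$ for $j\le k$. It includes the residuals seen so far, since $\|e_t\|^2=\|x_t\|^2-2x_t^\top v+1$.

Suppose $u_{k+1}$ is row $j$ of round $t$ and $e_t\ne0$. Let $\hat e$ be the normalized component of $e_t$ orthogonal to the previous $j-1$ rows of that round. The constraint on $J_t$ says that $u_{k+1}^\top\hat e=(n-j+1)^{-1/2}$. Thus, given $v$ and $\mathcal H_k$, the row is distributed as the normalization of
$$\xi+\frac{\|\xi\|}{\sqrt{n-j}}\,\hat e,\tag{13}$$
where $\xi$ is standard Gaussian in the $(n-j)$-dimensional space orthogonal to $e_t$ and those rows.

We claim that, given $\mathcal H_k$, the law of $v$ is invariant under the orthogonal maps fixing $U_k$ pointwise. This holds for $k=0$. If $u_{k+1}$ is a decision, it is $\mathcal H_k$-measurable. If it is a row, the construction shows that the conditional law of the pair $(v,u_{k+1})$ is invariant under those maps. In both cases, conditioning on $u_{k+1}$ and $u_{k+1}^\top v$ preserves invariance under the maps that also fix $u_{k+1}$. The claim follows by induction.

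Now let $k\le n/32$ and $w=v-P_kv$. We bound the increment
$$\Delta_k=\|P_{k+1}v\|^2-\|P_kv\|^2=\frac{(u_{k+1}^\top w)^2}{\|(I-P_k)u_{k+1}\|^2},$$
which is zero if $w=0$ or $u_{k+1}\in U_k$. For a decision, invariance gives $\mathbb E\Delta_k\le1/(n-k)\le8/n$.

For a row, let $\xi'$ be the projection of $\xi$ onto $(U_k+\mathbb Rv)^\perp$. This subspace has dimension $d\ge n-k-1$. It lies in the space carrying $\xi$ and is orthogonal to $\hat e$ and $w$. By (13),
$$\Delta_k\le\frac{2(\xi^\top w)^2+2\|\xi\|^2/(n-j)}{\|\xi'\|^2}.$$
Given $v$ and $\mathcal H_k$, the variable $\xi^\top w$ is independent of $\xi'$ and has variance at most one. Moreover, $\mathbb E\|\xi'\|^{-2}=1/(d-2)$ and $\mathbb E[\|\xi\|^2/\|\xi'\|^2]=(n-j-2)/(d-2)$. The conditional expectation of $\Delta_k$ is therefore at most $4/(d-2)\le8/n$.

It follows that $\mathbb E\|P_kv\|^2\le1/4$ for $k\le n/32$. With $k=t(\tau+1)$ we have $x_t\in U_k$, and hence
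$$\rho_t=\|x_t-v\|\ge\|v-P_kv\|\ge1-\|P_kv\|^2 .$$
Each of the first $\lfloor n/(64\tau)\rfloor\ge n/(128\tau)$ rounds thus costs at least $3/4$ in expectation. $\square$

### 5.2 Ill-conditioned Jacobians

The next example reveals one coordinate of the root per round. The remaining equations make the root unique, but a small drift masks what any $\tau$ of them say.

**Lemma 5.** *If $\tau<n$, expected regret at least $\sqrt{n-\tau}/3$ can be forced.*

*Proof.* Put $k=n-\tau$ and write $x=(x',x'')\in\mathbb R^k\times\mathbb R^\tau$. For $t\le k$, let $x_t^*=(v,w_t)$. Here $v$ is uniform on $\{\pm k^{-1/2}\}^k$, each $w_t$ is uniform on the ball of radius $1/(2n)$, and all are independent. After round $k$ we repeat the last system. These roots obey the announced bounds.

Let $[D\ \ W]$ be an $(n-1)\times(n-1)$ Vandermonde matrix with distinct nodes, where $D$ holds the powers $0,\dots,\tau-1$. The whole matrix is nonsingular, and so is every $\tau\times\tau$ submatrix $D_I$ of $D$. Write $v_{-t}$ for $v$ without its $t$-th coordinate $v(t)$. For small $\theta>0$, define
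$$y_t(x)=D(x''-w_t)+\theta W(x'_{-t}-v_{-t}).$$
The components of $F_t(x)$ are
$$x'(t)-v(t)\qquad\text{and}\qquad \theta\,\frac{y_{t,i}(x)}{y_{t,i}(x_t)},\quad i=1,\dots,n-1.$$
This affine system is nonsingular and has root $x_t^*$.

If a denominator vanishes or the Jacobian has norm above one, we use a small positive multiple of $y_t$ for the last $n-1$ components instead. Given $v$ and the past, each $y_{t,i}(x_t)$ has a bounded density because of $w_t$. This exceptional event therefore has probability $\mathcal O(\theta)$. Here and below, the constants depend only on $n$ and $\tau$.

Outside that event, the last $n-1$ residual entries all equal $\theta$. The observations of round $t$ are then determined by $x_t$, $v(t)$, and at most $\tau$ adaptively selected entries of $Dw_t+\theta Wv_{-t}$. For a fixed set $I$ of $\tau$ indices, these entries equal
$$D_I\big(w_t+\theta D_I^{-1}W_Iv_{-t}\big).$$
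Given $v$ and the past, their law is within $\mathcal O(\theta)$ in total variation of the law of $D_Iw_t$. Summing over the finitely many sets $I$ gives the same estimate for an adaptive selection.

Consequently, the first $k$ rounds are within $\mathcal O(\theta)$ in total variation of a simulated run in which the entries are taken from $Dw_t$. In that run, $x_t$ is independent of $v(t)$, so $|x_t'(t)-v(t)|\ge k^{-1/2}$ with probability at least $1/2$. For small $\theta$, this event has probability at least $1/3$ in the true run. Summing over the $k$ rounds proves the lemma. $\square$

*Proof of Theorem 3.* If $\tau=n$, take $J_t=I$ and a uniformly random unit root. The first round costs at least one in expectation.

If $\tau<n<64\tau$, then $n/\tau+\sqrt{n-\tau}\le65\sqrt{n-\tau}$, and Lemma 5 suffices.

If $n\ge64\tau$, we use the larger of the bounds in Lemmas 4 and 5, noting that $512/3+3<200$. $\square$

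The examples can be rescaled and concatenated, each starting from the last root of its predecessor. The same rate therefore holds for arbitrarily large total variation with bounded drift per round. We can now identify the price of sketching.

**Corollary 2.** *For all $1\le\tau\le n$,*
$$\frac1{400}\Big(\frac n\tau+\sqrt{n-\tau}\Big)\le\mathrm P(n,\tau)\le34\Big(\frac n\tau+\sqrt{n-\tau}\Big).$$

*Proof.* The lower bound is Theorem 3. For $\tau\le n/2$, apply Theorem 1 with $\eta=0$ and use $\sqrt n\le\sqrt{2(n-\tau)}$. For $\tau>n/2$, apply Proposition 1. $\square$

Affine systems satisfy Assumptions 2 and 3. Hence, for fixed $\eta$ and $\tau\le n/2$, Theorem 1 is also optimal up to a constant on its nonlinear class, and Theorem 2 is optimal up to the factor $\sqrt{\ln(m+n)}$.

## 6 Conclusion

We determined the cost of reading only $\tau$ rows of the Jacobian in online root-finding. For nonsingular affine systems with known drift bounds, it is a factor $\Theta(n/\tau+\sqrt{n-\tau})$ in regret, regardless of conditioning. Regret falls in inverse proportion to the sketch size until $\tau$ reaches $\sqrt n$, and it then stays of order $\sqrt n$ until almost all rows are read. The variable-metric step attains the rate $n/\tau+\sqrt n$ on nonlinear systems as well, at the expense of storing an $n\times n$ matrix that `OSNR` does not need.

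Two questions about unknown drift remain open. We do not know whether the factor $\sqrt{\ln(m+n)}$ in Theorem 2 is necessary, or whether its horizon-free guarantee can be obtained at the per-round cost of Algorithm 1.
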